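\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning with Switching Costs at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction with switching costs is a basic online problem, in which a learner follows one of $n$ experts for $T$ rounds and pays for every change of expert.
Its optimal expected regret is of order $\sqrt{T\log n}$.
With probability $1-\delta$, however, the best known bound is $O(\sqrt{T\log n\log(1/\delta)})$, and it requires an algorithm tuned to $\delta$.
We give a single efficient algorithm whose regret and number of switches are $O(\sqrt{T\log(n/\delta)})$ for all $\delta$ simultaneously, and we prove that this regret is optimal.
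The result comes from a general reduction that turns guarantees in expectation into Bernstein-type tail bounds.
The reduction also gives high probability $\sqrt T$ regret in adversarial communicating MDPs without a mixing assumption, and it preserves the competitive ratio of any randomized algorithm for a metrical task system.
\end{abstract}

\section{Introduction}

In many online problems the learner has a state that is expensive to change.
It may be the expert currently followed, the content of a cache, or a position in a Markov decision process (MDP).
Good algorithms for these problems are randomized, and they keep each random choice for a long time in order to avoid paying for changes.

For this reason their guarantees usually hold only in expectation.
A learner without a state can draw a fresh action in every round, and then its cost is concentrated by Azuma's inequality.
A learner with a state may pay for one unlucky draw over many rounds.

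The best known instance is prediction with $n$ experts, $T$ rounds and a unit cost per switch.
The optimal expected regret is $\Theta(\sqrt{T\log n})$ \cite{kv,gvw}, and Devroye, Lugosi and Neu \cite{dln} asked for a high probability counterpart.
Altschuler and Talwar \cite{at} gave the first one: for a given $\delta$, an algorithm whose regret and number of switches are $O(\sqrt{T\log n\log(1/\delta)})$ with probability $1-\delta$.
To the best of our knowledge this is still the state of the art, and it leaves two questions open.
Can one algorithm serve all values of $\delta$?
Can the product of the two logarithms be replaced by their sum, as it can when switching is free?

In this paper we answer both questions positively.
We build on an idea that Rosenberg and Mansour \cite{rm} introduced for adversarial stochastic shortest path.
They observed that the tail of the learner's cost is governed by its expected remaining cost from \emph{every} state, although the algorithm controls this quantity only from the initial state.
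Their remedy is to abandon the current policy in the middle of a run and move to a fallback that is safe everywhere.
The move is made at ``bad'' states, where it provably does no harm.

The obstacle in our setting is that bad states cannot be recognized.
In \cite{rm} the remaining cost is comparable to the remaining time, which the learner can compute.
Here it depends entirely on future losses.
We overcome this in two ways: by a minimax argument, and by a randomized trigger that uses only the cost just paid.

Our contributions are the following.
First, we show that switching at bad states, combined with the minimax theorem, yields one algorithm with optimal regret at all confidence levels (Theorem~\ref{thm:minimax}).
Second, we give an explicit reduction for general online problems.
Suppose that from every state there is a fallback whose \emph{expected} cost stays within $D$ of a benchmark, and that the benchmark's total is $L$.
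Then the learner can pay at most
\[
L+O\bigl(\sqrt{DL\log(1/\delta)}+D\log(1/\delta)\bigr)
\]
with probability $1-\delta$, with no dependence on the number of states or rounds (Theorems~\ref{thm:fixed} and~\ref{thm:adaptive}).
Then, we determine the optimal high probability regret for experts up to a constant factor, for every switching cost $\Delta\ge1$ and every switching budget (Theorem~\ref{thm:experts}).
Finally, we apply the reduction to communicating MDPs, to metrical task systems and to problems with arbitrary feedback (Theorems~\ref{thm:mdp}--\ref{thm:feedback}).

\paragraph{Related work.}
Low regret with few switches is achieved in expectation by perturbed leader methods \cite{kv,dln} and by the Shrinking Dartboard algorithm \cite{gvw}; see also \cite{bb}.
The algorithm of \cite{at} restarts a perturbed leader method whenever it has used up a fixed number of switches, chosen according to $\delta$.
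That paper also treats hard switching budgets, where its upper and lower bounds match up to logarithmic factors.

In competitive analysis, Komm et al.\ \cite{kkkm} use resets to turn an expected ratio $r$ into a ratio $(1+\epsilon)r$ that holds with high probability, for any constant $\epsilon>0$.
Their result covers metrical task systems and $k$-server on finite metric spaces.
We keep the ratio $r$ and pay an additive term of square-root order.

Adversarial MDPs on a single trajectory were first studied under a uniform mixing assumption \cite{ekm}.
Chandrasekaran and Tewari \cite{ct} obtained $O(\sqrt T)$ expected regret in communicating MDPs that have a state where the learner can wait, and \cite{dlc} considered bandit feedback.
We are not aware of a high probability $\sqrt T$ bound in this model.
An algorithm for experts does not provide one, since even playing the best policy in hindsight may give linear regret with constant probability (Appendix~\ref{app:examples}).

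Several of our tools are classical.
Restarts are a standard way to control the running time of Las Vegas algorithms \cite{lsz}, and memoryless restarts are studied in physics \cite{em}.
The correspondence between exponential weights and killing rates underlies Feynman--Kac models \cite{delmoral}.
Minimax duality is a familiar route to regret bounds \cite{aabr}.

\section{Preliminaries}

Throughout, the adversary is oblivious: it fixes the whole input before the first round.
Logarithms are natural, $\delta\in(0,1/2]$, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

\paragraph{Experts with Switching Costs.}
In round $t=1,\dots,T$ the learner picks an expert $i_t\in\{1,\dots,n\}$, where $n\ge2$, and then observes the losses $\ell_t\in[0,1]^n$.
Its regret and its number of switches are
\[
R_T=\sum_{t=1}^T\ell_t(i_t)-\min_i\sum_{t=1}^T\ell_t(i),
\qquad
N_T=\sum_{t=2}^T\ind{i_t\ne i_{t-1}}.
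\]
With a switching cost $\Delta\ge1$ the objective is $R_T+\Delta N_T$.
With a switching budget $B\ge1$ the objective is $R_T$, and $N_T\le B$ must always hold.

\paragraph{Exponential Weights.}
For $\eta>0$, let $p_t$ be the distribution with $p_t(i)\propto\exp(-\eta\sum_{u<t}\ell_u(i))$.
By \cite[Theorem 2.2]{cbl},
\begin{equation}\label{eq:hedge}
\sum_{t=1}^T\ip{p_t}{\ell_t}\le\min_i\sum_{t=1}^T\ell_t(i)+\frac{\log n}{\eta}+\eta T.
\end{equation}
Shrinking Dartboard \cite{gvw} keeps $i_t$ for another round with probability $e^{-\eta\ell_t(i_t)}$, and otherwise redraws from $p_{t+1}$.
Since $p_t(i)e^{-\eta\ell_t(i)}$ is proportional to $p_{t+1}(i)$, if $i_t\sim p_t$ then $i_{t+1}\sim p_{t+1}$.
In that case the probability of a redraw is at most $\eta\ip{p_t}{\ell_t}$.

\paragraph{General Online Problems.}
Our reduction needs very little structure.
In each round the learner acts and the environment responds, possibly at random.
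The learner then pays and observes a cost $c_t\in[0,D]$, and it may receive other feedback.
A \emph{history} records everything that happened before some round, including the coins that the learner has tossed.
A \emph{fallback} is a strategy that can be started after any history.
It may use past feedback, and it tosses fresh coins each time it is started.

\begin{assumption}\label{ass:fallback}
For every input there are numbers $b_1,\dots,b_T\in[0,D]$ with the following property.
For all $t\le u\le T$ and every history before round $t$, the fallback that is started in round $t$ and never interrupted satisfies
\begin{equation}\label{eq:fallback}
\bbE\Bigl[\sum_{v=t}^u c_v\Bigr]\le D+\sum_{v=t}^u b_v.
\end{equation}
\end{assumption}

We call $(b_t)$ the \emph{benchmark}. It depends only on the input.
Write $C_t=\sum_{v\le t}c_v$ and $L_t=\sum_{v\le t}b_v$.
The \emph{excess} over a set of rounds is the sum of $c_v-b_v$ over these rounds.

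The fast policy of \cite{rm}, which reaches the goal in expected time at most $D$ from any state, is a fallback with $b_t=0$.
Note that Eq.~\eqref{eq:fallback} holds only at the moment the fallback is started.
Once its coins are tossed, its conditional expected excess may be linear in $T$.

\section{Known Loss Distribution}
\label{sec:known}

We begin with experts and $\Delta=1$, in a setting where bad states can be recognized.
Suppose that the loss sequence is drawn from a known distribution $Q$ with finite support.
The losses may be arbitrarily dependent across rounds.
Let $\bbE_t$ denote expectation given $\ell_1,\dots,\ell_{t-1}$.
Define cost-to-go functions by $V_{T+1}=0$ and
\begin{equation}\label{eq:bellman}
W_t(i)=\bbE_t[\ell_t(i)+V_{t+1}(i)],
\qquad
V_t(i)=\min\bigl\{W_t(i),\,1+\min_jW_t(j)\bigr\}.
\end{equation}
Call expert $i$ \emph{bad} in round $t$ if $W_t(i)>1+\min_jW_t(j)$.
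The \emph{bad-state rule} keeps its expert until it becomes bad, and then moves to a minimizer of $W_t$.

As in \cite{rm}, this move has two effects.
It can only lower the expected cost, and it keeps the values $V_t(i)$ within distance $1$ of each other.
The values themselves may still fluctuate widely, because one round can reveal much about the future.
We therefore measure them relative to their average under $p_t$.
This gives a bounded potential, and hence the following tail bound.

\begin{lemma}\label{lem:bayes}
Let $T\ge\log n$. For every $Q$ and every $x\ge0$, the bad-state rule satisfies
\[
\Pr\bigl[R_T+N_T>3\sqrt{T\log n}+1+x\bigr]\le e^{-x^2/(32T)}.
\]
\end{lemma}

The rule does not depend on $x$.
We can thus express all these bounds through the expectation of one payoff function, and apply the minimax theorem to that function.
Both proofs are in Appendix~\ref{app:known}.

\begin{theorem}\label{thm:minimax}
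Let $T\ge\log n$. There is a randomized algorithm such that, for every loss sequence and every $\delta$, with probability at least $1-\delta$,
\[
R_T+N_T\le3\sqrt{T\log n}+8\sqrt{T\log(2/\delta)}+2.
\]
\end{theorem}

\section{Arbitrary Inputs}
\label{sec:general}

Theorem~\ref{thm:minimax} identifies the right regret, but its algorithm is the solution of an enormous game.
In Section~\ref{sec:fixed} we replace the test for bad states by an explicit rule that works for any problem satisfying Assumption~\ref{ass:fallback}.
In Section~\ref{sec:adaptive} we remove the need to tune this rule.

\subsection{Restarting in Proportion to the Cost}
\label{sec:fixed}

The purpose of leaving bad states is to ensure that the runs that continue are not much worse than a fresh start.
For a tail bound, this need not hold run by run.
It suffices that it holds on average when each run is weighted by $e^{\lambda\cdot\text{cost}}$.
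This weighting overrepresents the states that are reached by expensive runs, and the learner can remove exactly this surplus.

Our algorithm \textsc{Restart} has a parameter $\lambda>0$.
It starts the fallback in round $1$.
After each round $t$, with probability $1-e^{-\lambda c_t}$, it abandons the current copy of the fallback and starts a new one.
A \emph{segment} is the set of rounds played by one copy. The last segment ends in round $T$.

A copy that has paid $S$ in total is still running with probability $e^{-\lambda S}$, which cancels its weight $e^{\lambda S}$.
So the weighted surviving runs have the law of the uninterrupted fallback, and Assumption~\ref{ass:fallback} applies to them.

\begin{lemma}\label{lem:identity}
Condition on a history after which a segment starts in round $t$, and let $S_u=\sum_{v=t}^uc_v$.
Let $\tau\in\{t,\dots,T\}\cup\{\infty\}$ be the first round after which the restart coin comes up heads.
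Then, for $t\le u\le T$,
\[
\bbE\bigl[e^{\lambda S_u}\ind{\tau=u}\bigr]=\bbE^f\bigl[e^{\lambda c_u}-1\bigr],
\qquad
\bbE\bigl[e^{\lambda S_T}\ind{\tau=\infty}\bigr]=1,
\]
where $\bbE^f$ refers to the uninterrupted fallback started after the same history.
\end{lemma}

It is important that restarts respond to the realized cost.
Restarting at fixed intervals can leave an excess of order $T^{2/3}$ (Appendix~\ref{app:examples}).
In Appendix~\ref{app:fixed} we turn Lemma~\ref{lem:identity} into a supermartingale over segments and obtain the following bound.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass:fallback}, \textsc{Restart} with $\lambda\le1/(4D)$ satisfies, for every input and every $\delta$, with probability at least $1-\delta$,
\[
C_T\le(1+4\lambda D)L_T+\frac{\log(2/\delta)}{\lambda}.
\]
If $L_T\le\bar L$ and $\lambda=\min\bigl\{1/(4D),\sqrt{\log(2/\delta)/(4D\bar L)}\bigr\}$, this gives
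\[
C_T\le L_T+4\sqrt{D\bar L\log(2/\delta)}+4D\log(2/\delta).
\]
\end{theorem}

\subsection{All Confidence Levels at Once}
\label{sec:adaptive}

\textsc{Restart} never looks at the benchmark, but the best $\lambda$ depends on $L_T$ and $\delta$.
A small $\lambda$ is right for typical runs, and a large one is right for rare runs.
If $b_t$ is revealed after round $t$, the learner can find out which kind of run it is in.

The algorithm \textsc{Restart2} works in \emph{epochs} $i=1,2,\dots$.
Epoch $i$ consists of the rounds $t$ with $4^{i-1}\le1+L_{t-1}/D<4^i$.
Each epoch is divided into \emph{phases} $j=1,2,\dots$, with parameters
\[
\lambda_{i,j}=\frac{\min\{1,2^{j-i}\}}{8D},
\qquad
\gamma_{i,j}=2^{i+j}+4^j.
\]
A phase begins with a fresh copy of the fallback.
It ends when the epoch ends, or as soon as its own excess is larger than $14D\gamma_{i,j}$.
Within the phase, the algorithm restarts after round $t$ with probability $1-e^{-\lambda_{i,j}(c_t+b_t)}$.
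Pseudocode is given in Appendix~\ref{app:code}.

The term $b_t$ in the restart probability has a specific role.
Our supermartingale controls the excess only at the ends of segments, whereas a phase may end in the middle of one.
With this term, a segment is likely to end before a large excess has time to disappear.
It follows that the algorithm advances beyond phase $j$ with probability at most $4e^{-4^j}$.
The analysis is in Appendix~\ref{app:adaptive}.

\begin{theorem}\label{thm:adaptive}
Suppose that Assumption~\ref{ass:fallback} holds and that $b_t$ is known after round $t$.
\textsc{Restart2}, which does not depend on $T$, $L_T$ or $\delta$, satisfies for every input and every $\delta$, with probability at least $1-\delta$,
\[
C_T\le L_T+O\Bigl(\sqrt{DL_T\log(1/\delta)}+D\log(1/\delta)\Bigr).
\]
On the same event it starts the fallback $O\bigl(\sqrt{(L_T/D)\log(1/\delta)}+\log(1/\delta)\bigr)$ times.
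\end{theorem}

\section{Applications}
\label{sec:apps}

To apply the reduction we only have to exhibit a fallback and bound its expected cost.
The proofs for this section are in Appendix~\ref{app:apps}.

\paragraph{Experts.}
The fallback started in round $t$ draws $i_t\sim p_t$ and continues with Shrinking Dartboard.
When $c_t=\ell_t(i_t)$, \textsc{Restart} is a one-line change to that algorithm: keep the expert with probability $e^{-(\eta+\lambda)\ell_t(i_t)}$, and otherwise redraw from $p_{t+1}$.
We use this version for a switching budget, and \textsc{Restart2} for a switching cost.

\begin{theorem}\label{thm:experts}
Write $\Lambda=\log(n/\delta)$.
\begin{enumerate}
\item[(a)] For all $n$, $T$ and $\Delta\ge1$ there is an algorithm, using $O(n)$ arithmetic operations per round, such that for every loss sequence and every $\delta$, with probability at least $1-\delta$,
\[
R_T+\Delta N_T=O\bigl(\min\{T,\sqrt{\Delta T\Lambda}\}\bigr)
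\quad\text{and}\quad
N_T=O\bigl(\sqrt{T\Lambda/\Delta}\bigr).
\]
\item[(b)] For all $n$, $T$, $\delta$ and $B\ge1$ there is an algorithm with at most $B$ switches such that, for every loss sequence, with probability at least $1-\delta$,
\[
R_T=O\bigl(\min\{T,\sqrt{T\Lambda}+T\Lambda/B\}\bigr).
\]
\item[(c)] For $\delta\le1/100$, the bound on $R_T+\Delta N_T$ in (a) and the bound in (b) are optimal up to a constant factor, even among algorithms that know $\delta$.
\end{enumerate}
\end{theorem}

\paragraph{Communicating MDPs.}
The learner follows one trajectory in a known finite MDP with states $S$, actions $A$ and initial state $s_1$.
After round $t$ it observes a loss function $\ell_t:S\times A\to[0,1]$.
Let $\Pi$ be a finite class of at least two stationary policies.
For $\pi\in\Pi$, let $g_t(\pi)$ be the expected loss in round $t$ when $\pi$ is played from the beginning.

Suppose that there are $k\ge1$ and $\rho\in(0,1]$ such that, for all $s,s'\in S$, some strategy started in $s$ is in $s'$ after exactly $k$ steps with probability at least $\rho$.
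Put $H=k/\rho$.
This condition puts no bound on the mixing times of the policies in $\Pi$.
In the setting of \cite{ct}, some state has a deterministic self-loop, and any state can be reached from any other in expected time at most $d$.
There one can take $H\le32d^2$.
Our fallback adapts the procedure of \cite{ct} for catching up with the state distribution of a policy.

\begin{theorem}\label{thm:mdp}
There is an algorithm such that, for every loss sequence and every $\delta$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\ell_t(s_t,a_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tg_t(\pi)=O\Bigl(\sqrt{HT\log(|\Pi|/\delta)}\Bigr).
\]
In the setting of \cite{ct}, with $\Pi$ the class of deterministic policies, this is $O\bigl(d\sqrt{T(|S|\log|A|+\log(1/\delta))}\bigr)$.
\end{theorem}

\paragraph{Metrical task systems.}
Here the learner moves in a finite metric space of diameter $\Delta$ \cite{bls}.
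In round $t$ it sees a task $x_t$, which assigns a cost in $[0,\infty]$ to every point and has a finite minimum.
It moves to a point $s_t$ and pays the distance traveled plus $x_t(s_t)$.
Paging and $k$-server on a finite metric space are special cases, with configurations as points.
The fallback reruns a given algorithm on the past tasks with fresh coins, and then follows it.

\begin{theorem}\label{thm:mts}
For every randomized online algorithm $\mathcal A$ there is a randomized online algorithm $\mathcal B$ with the following property.
For every input on which $\mathcal A$ has expected cost $\mu$, and every $\delta$, with probability at least $1-\delta$ the cost of $\mathcal B$ is at most
\[
\mu+O\Bigl(\sqrt{\Delta\mu\log(1/\delta)}+\Delta\log(1/\delta)\Bigr).
\]
\end{theorem}

\paragraph{Arbitrary feedback.}
The fallbacks above use full information about the past.
With bandit feedback, for example, a generic fallback is to run an anytime learning algorithm from scratch.
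The benchmark is then the loss of the best action in hindsight, and the expected excess grows with the length of the interval.
The reduction still applies, and it gives the best exponent possible at this level of generality.

\begin{theorem}\label{thm:feedback}
Let $c_t,b_t\in[0,1]$, and suppose that Eq.~\eqref{eq:fallback} holds with $K(u-t+1)^\alpha$ in place of $D$, where $K\ge1$ and $0<\alpha<1$.
For every $\delta$, \textsc{Restart} with a suitable $\lambda$ satisfies, with probability at least $1-\delta$,
\[
C_T-L_T=O\Bigl((KT)^{\frac1{2-\alpha}}\bigl(\log(1/\delta)\bigr)^{\frac{1-\alpha}{2-\alpha}}\Bigr).
\]
Conversely, for every $T\ge4$ there is such a problem with $K=1$ in which every algorithm has $C_T-L_T\ge\frac12T^{1/(2-\alpha)}$ with probability at least $1/e$.
\end{theorem}

\section{Discussion}

\paragraph{Lower bounds and future work.}
Theorem~\ref{thm:experts} settles the high probability regret of prediction with limited switching, up to constants.
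The case $n=2$ of its lower bound also shows that the square-root term in Theorems~\ref{thm:fixed} and~\ref{thm:adaptive} cannot be improved.
Our reduction controls the upper tail of a single cost.
Controlling several costs at once is a natural next step, and it seems to need a new idea, since one restart probability cancels only one exponential weight.
We also note that the algorithm of Theorem~\ref{thm:mdp} keeps a weight for every policy.
Like the general algorithm of \cite{ct}, it takes exponential time when $\Pi$ contains all deterministic policies.

\paragraph{Bad states vs random restarts.}
When bad states can be recognized, as in \cite{rm} and in Section~\ref{sec:known}, leaving them never increases the expected cost.
Random restarts sometimes discard a good run, and Theorem~\ref{thm:adaptive} bounds the expected excess only by $O(\sqrt{DL_T}+D)$.
In return they require no cost-to-go function and no model of the future.

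\paragraph{Expectation vs high probability.}
Without switching costs, an expected regret bound becomes a high probability bound at an additive price of order $\sqrt{T\log(1/\delta)}$.
The usual explanation is that the learner randomizes afresh in every round.
Our results show that about $\sqrt T$ fresh draws are enough for the same guarantee, provided that their timing responds to the realized costs.

\appendix

\section{Examples that separate expectation from high probability}
\label{app:examples}

\subsection{Restarting at fixed intervals is not enough}

Take $\Delta=1$ and two experts whose losses are always $0$ and $1$.
Let the fallback pick a uniformly random expert and keep it.
Assumption~\ref{ass:fallback} holds with $b_t=1/2$ and $D=2$.

Suppose that we use $m$ segments of equal length.
The total loss is distributed as $(T/m)\,\mathrm{Bin}(m,1/2)$, and the number of switches as $\mathrm{Bin}(m-1,1/2)$.
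If $m\le T^{2/3}$, then with constant probability the loss exceeds $T/2$ by $\Omega(T/\sqrt m)$.
If $m>T^{2/3}$ and $T$ is large, then with constant probability the loss is at least $T/2$ and there are $\Omega(m)$ switches.
In both cases the excess is $\Omega(T^{2/3})$.

\subsection{The best policy of an MDP may have linear regret}

Consider states $\{0,1\}$ with initial state $0$, and three actions.
\emph{Stay} keeps the state, \emph{move} changes it, and \emph{drift} changes it with probability $1/T$.
Here $H=1$.
In the first $T/2$ rounds only state $1$ has loss $1$, and in the remaining rounds only state $0$ does. All other losses are zero.

As $T\to\infty$, the policy that drifts in state $0$ and stays in state $1$ has expected average loss
\[
\int_0^{1/2}(1-e^{-x})\,dx+\int_{1/2}^1e^{-x}\,dx=2e^{-1/2}-e^{-1}-\tfrac12<0.35.
\]
The limit is about $0.40$ for the policy that always drifts, and it is $1/2$ for every other deterministic policy.
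So the first policy is the best in hindsight.
With probability at least $1/e$ it never leaves state $0$ and pays $T/2$, and then its regret is at least $0.15T$ for large $T$.

\section{Proofs for Section~\ref{sec:known}}
\label{app:known}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Let $\eta=\sqrt{(\log n)/T}\le1$.
Start the rule from an arbitrary expert $i_0$, and put $c_t=\ell_t(i_t)+\ind{i_t\ne i_{t-1}}$.
By the definition of the rule and Eq.~\eqref{eq:bellman},
\begin{equation}\label{eq:rule}
\bbE_t[c_t+V_{t+1}(i_t)]=V_t(i_{t-1}).
\end{equation}
Any two values of $V_t$ differ by at most $1$, so $h_t(i)=V_t(i)-\ip{p_t}{V_t}$ lies in $[-1,1]$.

Since $p_{t+1}\ge e^{-\eta}p_t$, the total variation distance between $p_t$ and $p_{t+1}$ is at most $\eta$.
Using $V_t\le W_t$, we get
\begin{equation}\label{eq:average}
\ip{p_t}{V_t}\le\bbE_t\bigl[\ip{p_t}{\ell_t}+\ip{p_t}{V_{t+1}}\bigr]
\le\bbE_t\bigl[\ip{p_t}{\ell_t}+\eta+\ip{p_{t+1}}{V_{t+1}}\bigr].
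\end{equation}
Define
\[
Z_t=c_t-\ip{p_t}{\ell_t}-\eta+h_{t+1}(i_t)-h_t(i_{t-1}).
\]
Eqs.~\eqref{eq:rule} and~\eqref{eq:average} give $\bbE_t[Z_t]\le0$, and clearly $|Z_t|\le4$.
Summing over $t$, and using $h_{T+1}=0$ and Eq.~\eqref{eq:hedge},
\[
R_T+N_T\le\frac{\log n}{\eta}+2\eta T+1+\sum_{t=1}^TZ_t=3\sqrt{T\log n}+1+\sum_{t=1}^TZ_t.
\]
The lemma follows from Azuma's inequality (Appendix~\ref{app:conc}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The learner rounds every observed loss down to a multiple of $1/T$.
The true regret exceeds the regret on the rounded losses by at most $1$.
There are finitely many rounded sequences and finitely many deterministic algorithms for them.

Consider the zero-sum game between these two sets, in which the learner pays $e^{X^2/(64T)}$, where
\[
X=\max\bigl\{0,\;R_T+N_T-3\sqrt{T\log n}-1\bigr\}.
\]
For every mixed strategy $Q$ of the adversary, Lemma~\ref{lem:bayes} gives a response with $\Pr[X^2/(64T)>y]\le e^{-2y}$ for all $y\ge0$.
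Its expected payment is at most $1+\int_0^\infty e^ye^{-2y}\,dy=2$.
By von Neumann's minimax theorem, one distribution over deterministic algorithms has expected payment at most $2$ against every sequence.
Markov's inequality then gives $X\le8\sqrt{T\log(2/\delta)}$ with probability at least $1-\delta$.
\end{proof}

\section{Pseudo-code for \textsc{Restart2}}
\label{app:code}

\begin{algorithm}[H]
\caption{\textsc{Restart2}}
\begin{algorithmic}
\STATE \textbf{Input:} a fallback and the parameter $D$.
\STATE Set $L\gets0$, $X\gets0$, $i\gets1$, $j\gets1$, and start the fallback.
\FOR{$t=1,2,\dots$}
\STATE Play one round of the current copy of the fallback, and observe $c_t$ and $b_t$.
\STATE Set $L\gets L+b_t$ and $X\gets X+c_t-b_t$.
\IF{$1+L/D\ge4^i$}
\STATE Set $i\gets i+1$, $j\gets1$, $X\gets0$, and start a new copy.
\ELSIF{$X>14D\gamma_{i,j}$}
\STATE Set $j\gets j+1$, $X\gets0$, and start a new copy.
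\ELSE
\STATE With probability $1-e^{-\lambda_{i,j}(c_t+b_t)}$, start a new copy.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs for Section~\ref{sec:fixed}}
\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The restart coins do not affect the current copy until one of them comes up heads.
We may therefore generate the uninterrupted run first and toss the coins afterwards.
Given that run,
\[
\Pr[\tau=u]=e^{-\lambda S_{u-1}}(1-e^{-\lambda c_u})=e^{-\lambda S_u}(e^{\lambda c_u}-1),
\qquad
\Pr[\tau=\infty]=e^{-\lambda S_T}.
\]
Multiply by $e^{\lambda S_u}$ and $e^{\lambda S_T}$, respectively, and average over the run.
\end{proof}

\begin{lemma}\label{lem:ends}
Let $\lambda\le1/(4D)$ and $y>0$.
With probability at least $1-2e^{-y}$, every round $u$ that ends a segment of \textsc{Restart} satisfies
\[
C_u\le(1+4\lambda D)L_u+y/\lambda.
\]
\end{lemma}

\begin{proof}
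Put
\[
\kappa=\frac{e^{\lambda D}-1}{D},\qquad\theta=\frac{\kappa}{1-\kappa D}.
\]
By convexity, $e^{\lambda c}-1\le\kappa c$ for $c\in[0,D]$.
With $x=\lambda D\le1/4$ we have $\kappa D\le x+x^2\le5x/4<1/2$, and hence
\begin{equation}\label{eq:theta}
\frac\theta\lambda\le\frac{1+x}{1-5x/4}\le1+4x.
\end{equation}

Condition on a history after which a segment starts in round $t$, and use the notation of Lemma~\ref{lem:identity}.
Let $\phi_u=e^{-\theta(L_u-L_{t-1})}$.
This sequence is deterministic and nonincreasing, with $\phi_{t-1}=1$.
Associate with the segment the factor
\[
F=\begin{cases}
e^{\lambda S_\tau}\phi_\tau&\text{if }\tau\le T,\\
(1-\kappa D)\,e^{\lambda S_T}\phi_T&\text{if }\tau=\infty.
\end{cases}
\]
We claim that $\bbE[F]\le1$.

Let $m_u=\bbE^f[c_u]$ and $A_u=\sum_{v=t}^u(m_v-b_v)$.
Assumption~\ref{ass:fallback} says that $A_u\le D$ for all $u$.
Summation by parts gives
\[
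\sum_{u=t}^T\phi_u(m_u-b_u)=\sum_{u=t}^{T-1}(\phi_u-\phi_{u+1})A_u+\phi_TA_T\le D\phi_t\le D.
\]
Moreover, $\phi_{u-1}-\phi_u=\phi_u(e^{\theta b_u}-1)\ge\theta\phi_ub_u$, so $\sum_{u=t}^T\phi_ub_u\le(1-\phi_T)/\theta$.
By Lemma~\ref{lem:identity} and the identity $\kappa/\theta=1-\kappa D$,
\[
\bbE[F]\le\kappa\sum_{u=t}^T\phi_um_u+(1-\kappa D)\phi_T
\le\kappa D+(1-\kappa D)(1-\phi_T)+(1-\kappa D)\phi_T=1.
\]

Let $M_k$ be the product of the factors of the first $k$ segments, where factors after the last segment equal $1$.
By the claim, $(M_k)$ is a nonnegative supermartingale with $M_0=1$.
By Ville's inequality, with probability at least $1-2e^{-y}$ we have $M_k\le e^y/2$ for all $k$.
If segment $k$ ends in round $u$, then $M_k\ge\frac12e^{\lambda C_u-\theta L_u}$.
Thus $\lambda C_u\le\theta L_u+y$, and Eq.~\eqref{eq:theta} completes the proof.
\end{proof}

Since Assumption~\ref{ass:fallback} holds after every history, Lemma~\ref{lem:ends} also applies conditionally when \textsc{Restart} is launched in a later round and run up to any fixed final round.
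Costs and benchmarks are then counted from the launch.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Round $T$ ends a segment, so the first bound is Lemma~\ref{lem:ends} with $y=\log(2/\delta)$.
The stated choice of $\lambda$ gives $4\lambda D\bar L\le2\sqrt{D\bar Ly}$ and $y/\lambda\le2\sqrt{D\bar Ly}+4Dy$, which proves the second bound.
\end{proof}

\section{Proofs for Section~\ref{sec:adaptive}}
\label{app:adaptive}

Fix the input. The epochs are then deterministic.
Since $b_t\le D$, the total benchmark of epoch $i$ is at most $(4^i-4^{i-1}+1)D\le4^iD$.

\begin{lemma}\label{lem:phase}
Condition on any history after which phase $j$ of epoch $i$ starts.
The probability that the excess of this phase ever exceeds $14D\gamma_{i,j}$ is at most $4e^{-4^j}$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_{i,j}$ and $y=4^j$, and let $T'\le T$ be the last round of the epoch.
Consider the run that ignores the threshold and keeps this $\lambda$ until round $T'$.
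It agrees with the actual run until the threshold is crossed, so it suffices to analyze it.

This run is \textsc{Restart} applied to the costs $c_t+b_t$.
These costs satisfy Assumption~\ref{ass:fallback} with benchmark $2b_t$ and parameter $2D$, and we have $\lambda\le1/(8D)$.
By Lemma~\ref{lem:ends}, with probability at least $1-2e^{-y}$, the excess of the phase at the end of every segment is at most
\[
z=16\lambda D\cdot4^iD+y/\lambda.
\]

Let $\sigma$ be the first round in which the excess is larger than $z+2/\lambda$.
Condition on $\sigma\le T'$ and on the run up to that round.
Let $\sigma'$ be the first round in $(\sigma,T']$ with $L_{\sigma'}-L_\sigma\ge1/\lambda$, or $T'$ if there is none.
We claim that some segment ends in $[\sigma,\sigma']$ with probability at least $1-1/e$.
This is certain if $\sigma'=T'$.
Otherwise, the coins of rounds $\sigma+1,\dots,\sigma'$ all come up tails with probability at most $e^{-\lambda(L_{\sigma'}-L_\sigma)}\le1/e$.

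Costs are nonnegative, so during $[\sigma,\sigma']$ the excess drops by at most $1/\lambda+D\le2/\lambda$.
At the end of that segment it is therefore still larger than $z$.
Hence $(1-1/e)\Pr[\sigma\le T']\le2e^{-y}$, which gives $\Pr[\sigma\le T']\le4e^{-y}$.

Finally, $y+2\le\frac32\cdot4^j$, so
\[
z+\frac2\lambda\le2D\,4^i\min\{1,2^{j-i}\}+12D\,4^j\max\{1,2^{i-j}\}\le14D\gamma_{i,j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Let $I$ be the epoch of round $T$, so that $2^I\le2\sqrt{1+L_T/D}$.
Let $J_i$ be the last phase played in epoch $i$, and put $Y_i=4^{J_i}$.
We first bound
\[
\Gamma=\sum_{i=1}^I\sum_{j=1}^{J_i}\gamma_{i,j}\le2\sum_{i=1}^I\bigl(2^i\sqrt{Y_i}+Y_i\bigr).
\]
Given the history before epoch $i$, Lemma~\ref{lem:phase} yields $\Pr[J_i>j]\le4e^{-4^j}$.
So, conditionally on that history,
\[
\bbE\bigl[e^{Y_i/8}\bigr]\le e^{1/2}+\sum_{j\ge1}4e^{-4^j}e^{4^j/2}\le e.
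\]
By Jensen's inequality and the tower rule, $\bbE\exp(\sum_iw_iY_i/8)\le\exp(\sum_iw_i)$ for any fixed weights $w_i\in[0,1]$.
Let $y=\log(3/\delta)$, and apply Markov's inequality with $w_i=1$ and with $w_i=2^{i-I}$.
With probability at least $1-2\delta/3$,
\[
\sum_iY_i\le8(I+y)
\qquad\text{and}\qquad
\sum_i2^{i-I}Y_i\le8(2+y).
\]
By Cauchy--Schwarz, the second inequality implies $\sum_i2^i\sqrt{Y_i}\le4\cdot2^I\sqrt{2+y}$.
Since $I\le2^I$ and $y\ge1$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma=O\bigl(\sqrt{yL_T/D}+y\bigr).
\end{equation}

One round adds at most $D$ to the excess.
So the final excess of phase $(i,j)$ is at most $14D\gamma_{i,j}+D\le15D\gamma_{i,j}$.
Summing over phases gives $C_T-L_T\le15D\Gamma$, and Eq.~\eqref{eq:Gamma} proves the bound on the cost.

It remains to count the starts of the fallback.
There are at most $\Gamma$ phases.
In phase $(i,j)$, the probabilities of the restart coins sum to at most
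\[
\lambda_{i,j}\sum_t(c_t+b_t)\le\lambda_{i,j}\bigl(15D\gamma_{i,j}+2\cdot4^iD\bigr)\le3\gamma_{i,j}.
\]
By Lemma~\ref{lem:coins}, with probability at least $1-\delta/3$ at most $6\Gamma+y$ coins come up heads.
A union bound finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:apps}}
\label{app:apps}

\subsection{Proof of Theorem~\ref{thm:experts}}

\begin{proof}[Proof of (a)]
If $T<\Delta\log n$, the learner keeps one expert and the claim is immediate.
Otherwise let $\eta=\sqrt{\log n/(\Delta T)}\le1/\Delta$.
Define
\[
c_t=\ell_t(i_t)+\Delta\ind{t>1,\ i_t\ne i_{t-1}},
\qquad
b_t=(1+\eta\Delta)\ip{p_t}{\ell_t}\le2.
\]
The fallback started in round $t$ has $i_v\sim p_v$ for all $v\ge t$.
It pays at most $\Delta$ for its first draw, and it redraws after round $v$ with probability at most $\eta\ip{p_v}{\ell_v}$.
So Assumption~\ref{ass:fallback} holds with $D=2\Delta$, and $b_t$ can be computed after round $t$.
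We have $L_T\le2T$, and by Eq.~\eqref{eq:hedge},
\[
L_T\le\min_i\sum_t\ell_t(i)+3\sqrt{\Delta T\log n}.
\]

Run \textsc{Restart2}.
Every switch is caused by a start of the fallback or by a redraw, and in each round a redraw has conditional probability at most $\eta$.
By Theorem~\ref{thm:adaptive} and Lemma~\ref{lem:coins}, with probability at least $1-\delta$,
\begin{equation}\label{eq:experts}
R_T+\Delta N_T=O\bigl(\sqrt{\Delta T\Lambda}+\Delta\Lambda\bigr),
\qquad
N_T=O\bigl(\sqrt{T\Lambda/\Delta}+\Lambda\bigr).
\end{equation}
We make one modification: after $\lfloor T/\Delta\rfloor$ switches, the learner keeps its expert until the end.
Let $\epsilon>0$ be a small universal constant.
If $\Delta\Lambda\le\epsilon T$, then on the event of Eq.~\eqref{eq:experts} the modification has no effect, and the square-root terms dominate.
If $\Delta\Lambda>\epsilon T$, then the bounds $R_T+\Delta N_T\le2T$ and $N_T\le T/\Delta$ always hold, and they imply the claim.
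\end{proof}

\begin{proof}[Proof of (b)]
If $\Lambda>T$ or $B<2\Lambda$, keeping one expert suffices.
Otherwise take $c_t=\ell_t(i_t)$, $b_t=\ip{p_t}{\ell_t}$ and $D=1$.
Run \textsc{Restart} with
\[
\lambda=\eta=\tfrac18\min\bigl\{\sqrt{\Lambda/T},\,B/T\bigr\}.
\]
By Theorem~\ref{thm:fixed} and Eq.~\eqref{eq:hedge}, with probability at least $1-\delta/2$,
\[
R_T\le5\eta T+\frac{\log(4n/\delta)}{\eta}=O\bigl(\sqrt{T\Lambda}+T\Lambda/B\bigr).
\]
In each round a switch has conditional probability at most $2\eta$.
By Lemma~\ref{lem:coins}, with probability at least $1-\delta/2$ we have $N_T\le4\eta T+\log(2/\delta)\le B/2+\Lambda\le B$.
On this event, enforcing the budget does not change the run.
\end{proof}

\begin{proof}[Proof of (c)]
As in \cite{at}, we use random losses that are constant on blocks of rounds.

We first record an anti-concentration bound.
A sum $Z$ of $r$ independent uniform signs has $\bbE Z^2=r$ and $\bbE Z^4\le3r^2$.
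By the Paley--Zygmund inequality and symmetry, $\Pr[Z\ge\sqrt r/2]\ge3/32>1/11$.
Applying this to $k$ independent groups gives, for $m=kr$ and $z=k\sqrt r/4$,
\begin{equation}\label{eq:anti}
\Pr\bigl[\mathrm{Bin}(m,1/2)\ge m/2+z\bigr]\ge11^{-k}.
\end{equation}

Let $k_0=\lfloor\log_{11}(\max\{n,1/\delta\}/6)\rfloor$.
Since $\delta\le1/100$, we have $k_0\ge1$ and $k_0=\Omega(\Lambda)$.
Choose
\[
k=\min\{k_0,T\},\qquad
w=\lfloor\min\{\Delta,T/k\}\rfloor,\qquad
r=\lfloor T/(kw)\rfloor.
\]
These are positive integers, and
\[
wz\ge\tfrac14\sqrt{wkT/2}\ge\tfrac18\min\bigl\{T,\sqrt{\Delta k_0T}\bigr\}.
\]

Form $m=kr$ blocks of $w$ rounds, and give the remaining rounds zero loss.
Split the experts into pairs. If $n$ is odd, the last expert copies the first.
For each block and each pair, an independent fair coin selects one member to have loss $1$ throughout the block, while the other has loss $0$.

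Let $X$ be the number of blocks in whose first round the learner's expert has loss $1$.
For any algorithm, $X\sim\mathrm{Bin}(m,1/2)$.
In each such block the learner either loses $w$ or switches and pays $\Delta\ge w$.
Let $wY$ be the loss of the best expert. The pairing ensures that $Y\le m/2$, and we have
\[
R_T+\Delta N_T\ge w(X-Y).
\]
We claim that $X-Y\ge z$ with probability greater than $\delta$.
If $1/\delta\ge n$, this follows from Eq.~\eqref{eq:anti}, because $11^{-k}\ge6\delta$.
Otherwise there are at least $n/3\ge2\cdot11^k$ independent pairs, so Eq.~\eqref{eq:anti} gives $\Pr[Y>m/2-z]\le e^{-2}$.
As $\Pr[X\ge m/2]\ge1/2$, the event has probability at least $1/2-e^{-2}>\delta$.

By averaging, there is a fixed loss sequence on which, with probability greater than $\delta$,
\begin{equation}\label{eq:lower}
R_T+\Delta N_T\ge a\min\bigl\{T,\sqrt{\Delta T\Lambda}\bigr\},
\end{equation}
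where $a\in(0,1]$ is universal. This is the lower bound for (a).

Now consider a budget $B$.
When $\Delta=1$ the blocks have length $1$, so the same argument bounds $R_T$ alone by $a\min\{T,\sqrt{T\Lambda}\}$ from below.
We may assume that $B\ge\Lambda$, because raising a smaller budget to $\Lambda$ only helps the learner and leaves the claimed bound unchanged.
Put $\Delta=a^2T\Lambda/(4B^2)$.
If $\Delta<1$, then $T\Lambda/B\le(2/a)\sqrt{T\Lambda}$ and we are done.
If $\Delta\ge1$, then $\sqrt{\Delta T\Lambda}=aT\Lambda/(2B)\le T$.
Eq.~\eqref{eq:lower} and $N_T\le B$ then give $R_T\ge a^2T\Lambda/(4B)$.
The larger of the two lower bounds is of the claimed order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mdp}}

\begin{proof}
The regret is at most $T$, so we may assume that $T\ge H\log|\Pi|$.
Let $\eta=\sqrt{\log|\Pi|/(HT)}\le1/H$.
Let $p_t$ be the exponential weights distribution on $\Pi$ for the losses $g_t$, and put $\bar g_t=\ip{p_t}{g_t}$.
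Let $\mu_t^\pi$ be the state distribution of $\pi$ in round $t$. It does not depend on the losses.
We treat losses after round $T$ as zero.

The fallback alternates between \emph{searching} and \emph{following}, and it begins by searching.
A search is a sequence of attempts of $k$ rounds each.
An attempt that starts in round $u$ and state $s$ draws $\pi\sim p_u$ and $s'\sim\mu^\pi_{u+k}$.
It then plays a fixed strategy that is in $s'$ after $k$ steps with known probability $\rho(s,s')\ge\rho$.
If the learner is indeed in $s'$ in round $u+k$, the attempt is accepted with probability
\[
\frac{\rho}{\rho(s,s')}\exp\Bigl(-\eta\sum_{v=u}^{u+k-1}g_v(\pi)\Bigr).
\]
After an accepted attempt, the learner follows $\pi$.
After each round $v$ of following, it continues with probability $e^{-\eta g_v(\pi)}$, and otherwise begins a new search.

Start the fallback in round $t$ after any history.
We claim that for each $v\ge t$ there is a number $f_v\in[0,1]$ such that, for all $\pi$ and $s$,
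\begin{equation}\label{eq:follow}
\Pr[\text{in round $v$ the learner follows $\pi$ and is in state $s$}]=f_v\,p_v(\pi)\,\mu_v^\pi(s).
\end{equation}
This holds for $v=t$ with $f_t=0$.
For $v>t$ the event can occur in two ways.
Continuing from round $v-1$ contributes, by induction,
\[
f_{v-1}\,p_{v-1}(\pi)\,e^{-\eta g_{v-1}(\pi)}\,\mu_v^\pi(s).
\]
An attempt that starts in round $v-k$ contributes, whatever its initial state,
\[
\Pr[\text{an attempt starts in round $v-k$}]\cdot\rho\,p_{v-k}(\pi)\exp\Bigl(-\eta\sum_{u=v-k}^{v-1}g_u(\pi)\Bigr)\mu_v^\pi(s).
\]
Both terms are proportional to $p_v(\pi)\mu_v^\pi(s)$, which proves Eq.~\eqref{eq:follow}.

Consequently, the expected loss from following in round $v$ is at most $\bar g_v$.
Likewise, the probability that a new search begins after round $v$ is at most $\eta\bar g_v$.
Each attempt is accepted with conditional probability at least $\rho e^{-\eta k}\ge\rho/3$.
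So each search lasts at most $3H$ rounds in conditional expectation.
With $c_v=\ell_v(s_v,a_v)$, we conclude that
\[
\bbE\Bigl[\sum_{v=t}^uc_v\Bigr]\le3H+\sum_{v=t}^u(1+3\eta H)\bar g_v.
\]
Thus Assumption~\ref{ass:fallback} holds with $b_v=(1+3\eta H)\bar g_v\le4$ and $D=4H$, and $b_v$ is known after round $v$.
By Eq.~\eqref{eq:hedge},
\[
L_T\le\min_{\pi\in\Pi}\sum_tg_t(\pi)+5\sqrt{HT\log|\Pi|}.
\]
Theorem~\ref{thm:adaptive} now bounds the regret by $O\bigl(\sqrt{HT\log(|\Pi|/\delta)}+H\log(1/\delta)\bigr)$.
The last term can be dropped, since the regret is at most $T$.

It remains to bound $H$ in the setting of \cite{ct}. The argument is essentially theirs.
Let $s^*$ be the state with the self-loop, and let $k=2\lfloor2d\rfloor$.
By Markov's inequality, the learner reaches $s^*$ within $\lfloor2d\rfloor$ steps with probability at least $1/2$.
By the same inequality and the pigeonhole principle, each $s'\ne s^*$ is reached from $s^*$ in exactly $k'$ steps with probability at least $1/(4d)$, for some $k'\le\lfloor2d\rfloor$.
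For $s'=s^*$ take $k'=0$.
Waiting in $s^*$ until $k'$ steps remain gives $\rho=1/(8d)$, and so $H\le32d^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mts}}

\begin{proof}
Let $m_t=\min_sx_t(s)$.
For a sequence of points $s_0,s_1,\dots$, define the truncated cost
\[
c_t=\mathrm{dist}(s_{t-1},s_t)+\min\{x_t(s_t)-m_t,\,2\Delta\}\in[0,3\Delta].
\]
Any sequence that is produced online can be turned into an online algorithm with true cost at most $\sum_t(m_t+c_t)$.
Serve task $t$ at $s_t$ if $x_t(s_t)-m_t\le2\Delta$, and at a minimizer of $x_t$ otherwise.
By the triangle inequality, each such detour adds at most $2\Delta$ to the distance traveled.

Let $b_t$ be the expected truncated cost of $\mathcal A$ in round $t$, when it is run on the true tasks.
This number is determined by $x_1,\dots,x_t$, and $\sum_tm_t+L_T\le\mu$.
The fallback started in round $t$ simulates $\mathcal A$ from round $1$ with fresh coins, and adopts its points from round $t$ onward.
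Its truncated cost differs from that of the simulation only in the first move, and by at most $\Delta$.
So Assumption~\ref{ass:fallback} holds with $D=3\Delta$, and Theorem~\ref{thm:adaptive} gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:feedback}}

\begin{proof}
Let $y=\log(2/\delta)$ and $N=(KT/y)^{1/(2-\alpha)}$.
We must show that $C_T-L_T=O(Ny)$.
This is trivial if $Ny>T$, so assume that $Ny\le T$.
Then $\epsilon=KN^{\alpha-1}=Ny/T$ is at most $1$, which also implies that $N\ge1$.

For every $m\ge1$ we have $Km^\alpha\le KN^\alpha+\epsilon m$, as is seen by considering $m\le N$ and $m>N$ separately.
Hence Assumption~\ref{ass:fallback} holds with benchmark $b_t+\epsilon$ and $D=2KN^\alpha=2\epsilon N$.
Theorem~\ref{thm:fixed} with $\bar L=2T$ gives
\[
C_T-L_T\le\epsilon T+4\sqrt{2DTy}+4Dy\le17Ny.
\]

For the converse, let $M=T^{1/(2-\alpha)}$, and consider a two-state Markov chain that the learner cannot influence.
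State $1$ is initial, costs $1$, and is left with probability $1/T$.
State $0$ costs $0$ and is left with probability $1/M$.
The stationary probability of state $0$ is $q=M/(M+T)\le M^{\alpha-1}$.
Put $b_t=1-q$.

From state $1$, the expected excess over $m$ rounds is
\[
q\sum_{v=0}^{m-1}\Bigl(1-\frac1M-\frac1T\Bigr)^v\le M^{\alpha-1}\min\{m,M\}\le m^\alpha.
\]
From state $0$ it is negative. So the hypothesis holds with $K=1$.
With probability $(1-1/T)^{T-1}\ge1/e$ the chain stays in state $1$ for all $T$ rounds.
The excess is then $qT\ge M/2$.
\end{proof}

\section{Concentration inequalities}
\label{app:conc}

We use three standard inequalities.
\begin{itemize}
\item \emph{Azuma.} If $(Z_t)$ is adapted, $|Z_t|\le a$, and each $Z_t$ has nonpositive conditional mean, then $\Pr[\sum_{t\le T}Z_t\ge x]\le e^{-x^2/(2a^2T)}$ for $x\ge0$.
\item \emph{Ville.} If $(M_k)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr[\sup_kM_k\ge x]\le1/x$ for $x>0$.
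\item \emph{Paley--Zygmund.} If $X\ge0$ has a finite positive second moment and $0\le\beta\le1$, then $\Pr[X\ge\beta\,\bbE X]\ge(1-\beta)^2(\bbE X)^2/\bbE X^2$.
\end{itemize}

\begin{lemma}\label{lem:coins}
Let $\xi_1,\dots,\xi_T\in\{0,1\}$ be adapted, and let $q_t$ be the conditional probability that $\xi_t=1$.
With probability at least $1-\delta$,
\[
\sum_{t=1}^T\xi_t\le2\sum_{t=1}^Tq_t+\log(1/\delta).
\]
\end{lemma}

\begin{proof}
The conditional mean of $e^{\xi_t}$ is $1+(e-1)q_t\le e^{2q_t}$.
So $\exp(\sum_{u\le t}(\xi_u-2q_u))$ is a nonnegative supermartingale, and Ville's inequality applies.
\end{proof}

\end{document}
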